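# A Forced Hierarchy between Mean and Association Structures for Clustered Binary Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper examines whether the covariates of a marginal mean model and of a pairwise odds ratio model can be chosen separately. The hierarchical selection method of Gao & Yi lets the analyst assume that a covariate absent from the mean is also absent from the association. We show that this constraint can be forced by the existence of the model. Suppose that the log odds ratio is a polynomial, or any entire function, of the covariates of the two members. If the covariance matrices are nonnegative definite for all cluster sizes on some open set of covariate values, then the log odds ratio depends only on the two linear predictors of the mean. For polynomials, a nonconstant mean and covariates with full support, clusters of size three suffice. Under the logit link we determine all association models of degree at most two that are valid for all cluster sizes at some intercept. They are the constant model and one explicit quadratic family. For a binary marker with no effect on the mean, we obtain the exact asymptotic size of its largest possible main effect on the association.

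## 1. INTRODUCTION

Marginal analysis of clustered binary data often combines a logistic regression for the means with a second regression for the pairwise associations. Prentice (1988) measured association by correlations, whose range depends on the means. Lipsitz, Laird & Harrington (1991) and Carey, Zeger & Diggle (1993) used odds ratios. In a single two-by-two table, any odds ratio is compatible with any margins (Plackett, 1965). This remains a main reason for preferring odds ratios (e.g., Touloumis, 2026), and it suggests that the two regressions may be specified independently.

Gao & Yi (2012) proposed hierarchical penalized estimating equations (HPGEE2), which select the mean model first and the association model second. When the two models draw on the same covariates, this order allows a covariate dropped from the mean to be dropped from the association as well. They present the constraint as an optional scientific belief, and illustrate it with a genetic marker that has no effect on individual risk. We ask whether it really is optional.

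It is known that three or more two-way tables need not be compatible (Bergsma & Rudas, 2002; Chaganty & Joe, 2006). Fontana & Semeraro (2018) and Fontana, Perrone & Rapallo (2026) described the binary distributions with given margins and pairwise moments. Molenberghs & Kenward (2010) discussed full models corresponding to a marginal specification. Zhang, Kuha & Steele (2022) enforced positive definiteness over a set of covariate values in a correlation regression of fixed dimension. We are not aware of an earlier result showing that the mean model determines which covariates the odds ratio model may contain.

We prove such a result, and we classify the quadratic association models that remain. Two ideas are borrowed from complex geometry. The restrictions use the continuation principle for positive analytic kernels of Calabi (1953); see also Neeb (2011). The existence proof compares an integral operator with one that is positive on a Bergman space, in the spirit of Catlin & D'Angelo (1997). We prove the versions that we need.

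Sections 2 and 3 give the model and reduce its validity to a property of a kernel. Section 4 states the theorems. Section 5 draws the consequences for variable selection, and Section 6 gives examples. Conditions and proofs are in the appendices.

## 2. NOTATION AND MODEL FORMULATION

Consider one cluster, with binary responses $Y_1,\dots,Y_m$ and member-level covariates $x_1,\dots,x_m\in\mathbb R^p$. Any cluster-level covariates are held fixed. Let $\mu_j$ be the mean of $Y_j$, and let $\phi_{jk}$ be the odds ratio of $Y_j$ and $Y_k$, both given all the covariates. The model is
$$
\operatorname{logit}\mu_j=\eta_j=\beta_0+x_j^T\beta,\qquad \log\phi_{jk}=\ell(x_j,x_k)\quad (j<k). \tag{1}
$$
Usually $\ell(x_j,x_k)=z_{jk}^T\alpha$, where $z_{jk}$ contains main effects, powers and interactions. The choice $z_{jk}=(1,x_j^T,x_k^T)^T$ corresponds to case (2) in Section 3.1 of Gao & Yi (2012).

For a pair of members, we use primes for the second member. Put $\sigma=\{\mu(1-\mu)\}^{1/2}=\{2\cosh(\eta/2)\}^{-1}$. If the pair has correlation $\rho$, its cell probabilities are
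$$
p_{11}=\mu\mu'+\sigma\sigma'\rho,\quad p_{10}=\mu-p_{11},\quad p_{01}=\mu'-p_{11},\quad p_{00}=1-\mu-\mu'+p_{11}. \tag{2}
$$
The logarithm of $\phi=p_{11}p_{00}/(p_{10}p_{01})$ has a positive derivative in $\rho$. Hence $\rho$ is a real analytic function of $(\eta,\eta',\log\phi)$. It has the sign of $\log\phi$, and it increases strictly from $-e^{-|\eta+\eta'|/2}$ to $e^{-|\eta-\eta'|/2}$ as $\phi$ goes from $0$ to $\infty$.

The identity $\sigma\sigma'\rho=(\phi-1)p_{10}p_{01}$ gives, for $\phi\ne1$,
$$
\rho+\frac1\rho=2\cosh\frac{\eta-\eta'}2+\frac1{(\phi-1)\sigma\sigma'}. \tag{3}
$$
If the two means are equal and $v=\mu(1-\mu)$, then $\rho=r_v(\log\phi)$, where
$$
r_v(\theta)=1-\frac{2}{1+\{1+4v(e^\theta-1)\}^{1/2}}. \tag{4}
$$

Write $\rho(x,x')$ for the correlation that (1) assigns to two different members with covariates $x$ and $x'$. Note that $\rho(x,x)<1$. Let $B$ be the symmetric matrix with $B_{jj}=\sigma_j^2$ and $B_{jk}=\sigma_j\sigma_k\rho(x_j,x_k)$ for $j<k$. Its inverse is the weight matrix in the estimating equation for the mean.

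## 3. METHODOLOGY

### 3.1 OBJECTIVES AND ISSUES

We call the model *admissible* on $\mathcal X\subset\mathbb R^p$ if $B$ is nonnegative definite for every $m$ and all $x_1,\dots,x_m\in\mathcal X$. We call it *realizable* on $\mathcal X$ if a joint binary distribution satisfying (1) exists for every such cluster. Realizability implies admissibility. Both notions ask that the parameters keep their meaning when more members of a school, clinic or village are sampled. McCullagh (2002) discusses requirements of this kind.

The covariate range $\mathcal X$ may be very small. Extreme covariate values are then unavailable, and a cluster of any fixed size is close to exchangeable. Any restriction must come from all cluster sizes together.

### 3.2 REDUCTION TO A KERNEL

A real kernel $K$ is called *nonnegative definite* on a set if every matrix $\{K(s_j,s_k)\}$ formed from points of that set is symmetric and nonnegative definite.

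**Lemma 1.** *The model is admissible on $\mathcal X$ if and only if $\rho$ is a nonnegative definite kernel on $\mathcal X$. In that case every $B$ is positive definite, and $\ell$ is symmetric on $\mathcal X^2$.*

The next lemma is a one-dimensional form of Calabi's principle.

**Lemma 2.** *Let $K$ be real analytic on $\mathbb R^2$ and nonnegative definite on some open interval.*

*(a) There is a real analytic map $\Phi$ from $\mathbb R$ to a real Hilbert space such that $K(s,t)=\Phi(s)\cdot\Phi(t)$ for all real $s,t$.*

*(b) Suppose also that $K$ agrees near the origin with a function that is holomorphic near the set $\{(z,\bar z):z\in\mathbb C\}$ and bounded on that set. Then $K$ is constant.*

Remark 1: Failure of admissibility is not confined to special designs. Suppose that $\ell$ is continuous and the model is not admissible on an open set $\mathcal X$. Then for some $m_0$, the matrix $B$ is indefinite on an open set of $m_0$-tuples. If the covariates are independent with a common density that is positive on $\mathcal X$, that set has probability $\pi_0>0$. A cluster of size $m$ then has a nonnegative definite $B$ with probability at most $(1-\pi_0)^{\lfloor m/m_0\rfloor}$.

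## 4. THEORY

We use two conditions, stated in Appendix A. Condition (A1) says that $\ell$ is entire. It covers all polynomials, as well as exponential and trigonometric terms. Condition (A2) is a growth condition on a polynomial.

**Theorem 1.** *Assume (A1), and let the model be admissible on a nonempty open set. Then*
$$
\ell(x+d,x')=\ell(x,x'+d)=\ell(x,x')\qquad\text{whenever } d^T\beta=0. \tag{5}
$$
*Thus $\ell$ is constant if $\beta=0$. Otherwise $\ell(x,x')=L(\eta,\eta')$ for a symmetric entire function $L$.*

Taking $d$ to be a coordinate vector gives the constraint of Gao & Yi: a covariate with a zero mean coefficient cannot appear in $\ell$, even in an interaction. The theorem also says that the remaining covariates must be combined with the same weights as in the mean.

Remark 2: The proof applies to any link for the mean. It also applies to a regression for Fisher's transformation of the correlation, $\rho=\tanh\ell$. There it works in every direction $d$, so an admissible entire $\ell$ must be constant.

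Next we show that the choice of open set is immaterial, and that positive definiteness is the only local obstacle to a joint distribution.

**Theorem 2.** *Under (A1), the following statements are equivalent.*

*(a) The model is admissible on some nonempty open set.*

*(b) The matrix $B$ is positive definite for every $m$ and all $x_1,\dots,x_m\in\mathbb R^p$.*

*(c) Every point of $\mathbb R^p$ has a neighborhood on which the model is realizable.*

We may therefore call such a model admissible without naming the set. One might now suspect that only constant odds ratios are admissible. The following theorem provides nonconstant models of every positive even degree.

**Theorem 3.** *Let $L_0$ be a symmetric real polynomial in two variables satisfying (A2). For all sufficiently large $A$, the model with $\ell=A+L_0(\eta,\eta')$ is admissible for every $(\beta_0,\beta)$.*

For models with main effects, squares and two-way interactions, the necessary and sufficient conditions coincide.

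**Theorem 4.** *Let $\beta\neq0$ and $\ell=\alpha_0+q(x,x')$, where $q$ is a polynomial of degree at most two.*

*(a) If $q=0$, the model is admissible if and only if $\alpha_0\ge0$.*

*(b) If $q$ is not constant, the model is admissible for some $\alpha_0$ if and only if, up to an additive constant,*
$$
q=a(\eta+\eta'-c)^2+b(\eta-\eta')^2,\qquad a>0,\quad b\ge0,\quad c\in\mathbb R. \tag{6}
$$
*It is then admissible for all sufficiently large $\alpha_0$.*

Theorems 1 and 4 exclude two natural specifications for every $\beta$. The main-effects model $\alpha_0+\alpha_1^Tx+\alpha_2^Tx'$ requires $\alpha_1=\alpha_2=0$. The decay model $\alpha_0-\alpha_1\|x-x'\|^2$ requires $\alpha_1=0$.

We now turn to clusters of a given size. If the covariates have full support, as Gaussian covariates do, three members already force the hierarchy.

**Theorem 5.** *Let $\beta\ne0$, and let $\ell$ be a polynomial. If $B$ is nonnegative definite for $m=3$ and almost all $(x_1,x_2,x_3)\in\mathbb R^{3p}$, then (5) holds.*

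Finally, consider the genetic marker of Gao & Yi. A cluster has $N$ members with $x_j=0$ and $N$ members with $x_j=1$. All have the same mean $\mu\in(0,1)$, and
$$
\log\phi_{jk}=\theta+\alpha(x_j+x_k-1).
$$
The log odds ratio $\theta>0$ of a mixed pair is fixed.

**Theorem 6.** *Let $\alpha_N$ be the supremum of $|\alpha|$ over the values for which this cluster has a joint distribution. Let $r,\dot r,\ddot r$ be the value and first two derivatives of $r_v$ at $\theta$. Then $\dot r^2>r\ddot r$, and*
$$
\lim_{N\to\infty}N\alpha_N^2=\frac{2r(1-r)}{\dot r^2-r\ddot r}. \tag{7}
$$
*The limit is the same if $B$ is only required to be nonnegative definite.*

## 5. IMPLICATIONS FOR MODEL SELECTION

Under Theorem 1 or Theorem 5, the set of covariates on which the true association depends is either empty or equal to the support of $\beta$. Imposing the hierarchical constraint in HPGEE2 therefore excludes no true model. Once the support of $\beta$ is known, selecting the association covariates amounts to deciding whether $\ell$ is constant.

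The number of parameters also falls. A general quadratic in $(x_j,x_k)$ has $(p+1)(2p+1)$ coefficients, which is 231 for $p=10$. By Theorem 4, every admissible quadratic lies in the span of
$$
1,\qquad \eta_j+\eta_k,\qquad(\eta_j+\eta_k)^2,\qquad(\eta_j-\eta_k)^2.
$$
Suppose that a coordinatewise penalty retains some, but not all, of the selected mean covariates in a polynomial association model. The fitted model is then inadmissible. It may still serve as a working approximation for clusters of limited size.

## 6. EXAMPLES

*The marker bound.* For $\mu=1/2$ we have $r=\tanh(\theta/4)$, and the limit in (7) is $32r/\{(1+r)(1+r^2)\}$. If mixed pairs have odds ratio 2, then $\sqrt N\alpha_N$ tends to approximately $2.13$.

*Real analyticity is not enough in Theorem 1.* Let $p=1$. Let $W$ be standard normal, and let $U$ be independent and uniform on $(0,2\pi)$. Given $(W,U)$, draw independent responses with probabilities $\{1+\cos(Wx_j+U)\}/2$. All means equal $1/2$, while
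$$
\ell(x,x')=4\operatorname{artanh}\{\tfrac12e^{-(x-x')^2/2}\}.
$$
This function is real analytic and nonconstant, but it is not entire.

*Realizability in Theorem 2 cannot be made global.* Take (6) with $b=0$, and consider three members with predictors $-t,0,t$. Any joint distribution satisfies
$$
P(Y_1=1,Y_3=0)\le P(Y_1=1,Y_2=0)+P(Y_2=1,Y_3=0).
$$
Use $p_{10}=p_{11}p_{00}/(\phi p_{01})$ and let $t\to\infty$. The left side has exact order $e^{-2t}$, because $\phi_{13}$ is constant. The right side is $O(e^{-at^2/2})$. Thus no joint distribution exists for large $t$, even when the model is admissible.

## 7. CONCLUSION

For polynomial association models in continuous member-level covariates, the hierarchy proposed by Gao & Yi follows from the existence of the model for all cluster sizes. The association can then vary only through the linear predictor of the mean, and the quadratic ways of doing so are exactly those in (6).

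The results do not restrict cluster-level covariates, separate pair-level covariates, or nonanalytic terms such as an absolute time lag. In particular, they do not apply to the simulations or the data analysis of Gao & Yi (2012). We have not determined the smallest intercept in Theorem 3, or classified polynomials of higher degree.

## APPENDIX A: REGULARITY CONDITIONS

(A1) The real function $\ell$ is the restriction of an entire function on $\mathbb C^{2p}$.

(A2) There are constants $c_1,c_2>0$ such that
$$
\operatorname{Re}L_0(z,w)\ge c_1(\operatorname{Re}z+\operatorname{Re}w)^2-c_2\qquad\text{for } |\operatorname{Im}z|,|\operatorname{Im}w|\le1.
$$

Condition (A2) holds for (6), whose real part on this set is at least $a(\operatorname{Re}z+\operatorname{Re}w-c)^2-4a-4b$. It also holds for any nonconstant polynomial whose leading homogeneous part is positive on $\mathbb R^2\setminus\{0\}$, since bounded imaginary parts change only terms of lower order.

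## APPENDIX B: PROOFS OF THE THEOREMS

The proof of Theorem 3 is longer and is given in Appendix C.

**Proof of Lemma 1.** If $\rho$ is nonnegative definite, the correlation matrix corresponding to $B$ is the sum of $\{\rho(x_j,x_k)\}$ and the positive diagonal matrix with entries $1-\rho(x_j,x_j)$. It is therefore positive definite.

Conversely, assume admissibility. Form a cluster with $N$ consecutive members at each of $x_1,\dots,x_n$, and take a Gaussian vector with its correlation matrix. As $N\to\infty$, the covariance matrix of the $n$ block averages tends to the symmetric matrix with entries $\rho(x_j,x_k)$ for $j\le k$. This limit is nonnegative definite.

For the sequence $(x,x',x)$, its quadratic form vanishes at $(1,0,-1)^T$. That vector is therefore in its null space, which gives $\rho(x,x')=\rho(x',x)$. Symmetry of $\ell$ follows because $\rho$ is strictly increasing in $\phi$. ∎

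**Proof of Lemma 2.** On the given interval, write $K(s,t)=\Phi(s)\cdot\Phi(t)$. By the usual criterion for mean-square differentiability, $\Phi$ is smooth and $\|\Phi^{(j)}(s)\|^2=\partial_1^j\partial_2^jK(s,s)$. Cauchy's inequalities for $K$ give
$$
\|\Phi^{(j)}(s)\|\le C\,j!\,\tau^{-j}, \tag{8}
$$
where $C$ and $\tau>0$ can be fixed on any bounded set of $s$. Thus $\Phi$ is analytic and continues past any finite endpoint. The identity with $K$ persists by analyticity, so the maximal interval of continuation is $\mathbb R$. This proves (a).

For (b), extend the inner product complex-bilinearly, and let $R$ be the radius of convergence of $\Phi$ at zero. Near zero,
$$
\|\Phi(z)\|^2=\Phi(z)\cdot\Phi(\bar z)=K(z,\bar z).
$$
Both sides are real analytic, so this holds throughout $|z|<R$. Applying $\partial_z^j\partial_{\bar z}^j$ gives $\|\Phi^{(j)}(z)\|^2=\partial_1^j\partial_2^jK(z,\bar z)$.

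If $R$ were finite, compactness of $\{(z,\bar z):|z|\le R\}$ would give (8) uniformly on $|z|<R$. Then $\Phi$ would extend to $|z|<R+\tau$, a contradiction. Hence $\Phi$ is entire and bounded, and it is constant by Liouville's theorem. ∎

**Proof of Theorem 1.** Let the model be admissible on the open set $\mathcal X$. By Lemma 1 and analyticity, $\ell$ is symmetric everywhere. Fix $x\in\mathcal X$ and $d$ with $d^T\beta=0$. The mean is constant along the line $x+sd$, so
$$
K(s,t):=\rho(x+sd,x+td)=r_v\{f(s,t)\},\qquad f(s,t)=\ell(x+sd,x+td).
$$
This kernel is nonnegative definite near zero.

The function $f$ is entire, symmetric and real on $\mathbb R^2$. Therefore
$$
\overline{f(z,\bar z)}=f(\bar z,z)=f(z,\bar z),
$$
and $f(z,\bar z)$ is real for every complex $z$. By (4), $r_v$ is holomorphic near the real axis and lies in $(-1,1)$ on that axis. Lemma 2(b) shows that $K$ is constant.

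Represent $\rho$ on $\mathcal X$ by inner products. For small $s$, the vectors representing $x+sd$ and $x$ have squared distance $K(s,s)-2K(s,0)+K(0,0)=0$. Hence $\rho(x+sd,x')=\rho(x,x')$ for all $x'\in\mathcal X$. The margins agree too, so $\ell(x+sd,x')=\ell(x,x')$.

The derivative of $\ell$ in the direction $(d,0)$ thus vanishes on $\mathcal X^2$, and by analyticity everywhere. Together with symmetry, this proves (5). If $\beta\ne0$, choose an affine map $x(\eta)$ with predictor $\eta$, and put $L(\eta,\eta')=\ell\{x(\eta),x(\eta')\}$. ∎

**Proof of Theorem 2.** Clearly (c) implies (a). Assume (a), and first let $\beta\ne0$. By Theorem 1, $\rho$ is a real analytic kernel in $(\eta,\eta')$, and it is nonnegative definite on an interval. Lemma 2(a) gives $\rho=\Phi(\eta)\cdot\Phi(\eta')$ on $\mathbb R^2$. Lemma 1 now gives (b), which in turn implies (a).

To obtain (c), fix $\eta_0$ and expand $\sigma(\eta)\Phi(\eta)=\sum_{j\ge0}f_j(\eta-\eta_0)^j$. Choose orthonormal vectors $e_0,e_1,\dots$, enlarging the space if necessary, such that $f_0=\|f_0\|e_0$ and $f_j\in\operatorname{span}(e_0,\dots,e_j)$. The coordinates $c_k(\eta)$ of $\sigma(\eta)\Phi(\eta)$ satisfy
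$$
\sum_k|c_k(\eta)-c_k(\eta_0)|\le\sum_{j\ge1}\sqrt{j+1}\,\|f_j\|\,|\eta-\eta_0|^j\longrightarrow0\qquad(\eta\to\eta_0).
$$
Let $W_k$ be independent Bernoulli variables with mean $\mu(\eta_0)$, and define
$$
\Pi(\eta)=\mu(\eta)+\sum_kc_k(\eta)\frac{W_k-\mu(\eta_0)}{\sigma(\eta_0)}.
$$
This process has mean $\mu$ and covariance $\sigma\sigma'\rho$. At $\eta_0$ it equals
$$
\mu(\eta_0)+\rho(\eta_0,\eta_0)^{1/2}\{W_0-\mu(\eta_0)\},
$$
whose possible values both lie in $(0,1)$. Hence $0<\Pi<1$ on a nonrandom neighborhood of $\eta_0$. Conditionally independent responses with probabilities $\Pi(\eta_j)$ realize the model there.

If $\beta=0$, then $\rho$ is a constant in $[0,1)$. Statement (b) follows from Lemma 1, and the last display supplies the random probability needed for (c). ∎

**Proof of Theorem 4.** *Sufficiency.* Case (b) follows from Theorem 3. In case (a), $\alpha_0=0$ gives a diagonal $B$. For constant $\phi>1$, equation (3) gives
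$$
\rho=\frac{1-\sqrt{1-\chi^2}}{\chi},\qquad \chi=\frac{4\sigma\sigma'}{(\phi+1)/(\phi-1)-(2\mu-1)(2\mu'-1)}\in(0,1).
$$
A geometric series shows that $\chi$ is a nonnegative definite kernel. The power series of $\rho$ in $\chi$ has nonnegative coefficients, so $\rho$ is nonnegative definite by the Schur product theorem.

*Necessity.* By Theorem 1, $\ell=L(\eta,\eta')$ with
$$
L(s,t)=A+\kappa(s+t)+a(s+t)^2+b(s-t)^2.
$$
Regard $\rho$ as a function of the predictors. By Lemma 2(a), $\rho(s,t)=\Phi(s)\cdot\Phi(t)$ on $\mathbb R^2$, where $\Phi$ is real analytic and $\|\Phi\|<1$. Since $\rho(t,t)\ge0$, we have $L(t,t)\ge0$ for all $t$. Thus either $a>0$, or $a=\kappa=0$ and $A\ge0$. It remains to exclude three cases.

*Case 1: $a=\kappa=0$ and $b\ne0$.* Shift all predictors by a common amount tending to $-\infty$. The odds ratios do not change, and $p_{11}=O(\mu\mu')$. Hence
$$
\frac{\sigma\sigma'\rho}{\mu\mu'}=(\phi-1)\frac{p_{10}p_{01}}{\mu\mu'}\longrightarrow\phi-1.
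$$
It follows that $f(s-t)$ is nonnegative definite, where $f(h)=e^{A+bh^2}-1$. If $b>0$, this contradicts $|f|\le f(0)$. If $b<0$, take $N$ points whose spacings tend to infinity. Summing the matrix entries gives $Nf(0)-N(N-1)\ge0$, which fails for large $N$.

*Case 2: $a>0$, $b<0$ and $a+b\ne0$.* Let $t\to\infty$, and put $v=\sigma(t)^2\ge e^{-t}/4$. Interchanging the two values of the second response shows that $\rho(t,-t)=-r_v(4|b|t^2-A)$. By (4), $1-r_v(\theta)\le(ve^\theta)^{-1/2}$. Consequently,
$$
|\rho(t,0)+\rho(-t,0)|^2\le\|\Phi(t)+\Phi(-t)\|^2\le2+2\rho(t,-t)=O(e^{t/2-2|b|t^2}). \tag{9}
$$
Both $L(t,0)$ and $L(-t,0)$ tend to infinity with the sign of $a+b$. The two correlations on the left of (9) therefore have the same sign for large $t$.

For the pair $(-t,0)$ we have $p_{01}/p_{00}\to1$, so $p_{11}/p_{10}$ tends to $\infty$ or to $0$. Its covariance $p_{11}-\mu(-t)/2$ is thus asymptotic to $\pm\mu(-t)/2$. Hence $|\rho(-t,0)|\sim e^{-t/2}$, which contradicts (9).

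*Case 3: $a=-b>0$.* With $w_0=-\kappa/(4a)$,
$$
L(s,w)=A+\kappa w+4as(w-w_0).
$$
Extend $\Phi$ to a bounded holomorphic function on a small disc about $w_0$. For real $s$, this extends $\rho(s,w)$ to the disc, with a bound independent of $s$. The cells (2) extend as well, and they still satisfy $p_{11}p_{00}=e^Lp_{10}p_{01}$.

As $s\to-\infty$, we have $p_{01}\to\mu(w)$ and $p_{00}\to1-\mu(w)$ uniformly on the disc. Also,
$$
0\ne\mu(s)=p_{10}+p_{11}=p_{10}\{1+e^{L(s,w)}p_{01}/p_{00}\}.
$$
The expression in braces therefore has no zero. After substituting $w=w_0+\zeta/(4as)$, it converges locally uniformly in $\zeta\in\mathbb C$ to $1+\exp(A+\kappa w_0+w_0+\zeta)$. This limit has isolated zeros, contrary to Hurwitz's theorem. ∎

**Proof of Theorem 5.** By continuity, $B$ is nonnegative definite for all triples. Choose $x^*$ with predictor zero. Since $\rho(x^*,x^*)<1$, all $x,x'$ near $x^*$ satisfy
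$$
1+\rho(x',x')<2e^{-|\eta|-|\eta'|}. \tag{10}
$$
Let $d^T\beta=0$. The correlation matrix of the triple $(x+td,x',x')$ is nonnegative definite, so
$$
2\rho(x+td,x')^2\le1+\rho(x',x').
$$
If the polynomial $t\mapsto\ell(x+td,x')$ were nonconstant, it would tend to $+\infty$ or $-\infty$ as $t\to\infty$. The left side would then tend to $2e^{-|\eta-\eta'|}$ or $2e^{-|\eta+\eta'|}$, contradicting (10).

Thus $\ell(x+td,x')=\ell(x,x')$ for an open set of $(x,x')$, and hence for all. The triple $(x',x',x+td)$ handles the second argument. ∎

**Proof of Theorem 6.** On $\theta>0$, the inverse of the map $\theta\mapsto u=\log r_v(\theta)$ is
$$
\theta=\log\Big\{1+\frac{e^u}{v(1-e^u)^2}\Big\}=\log\Big(1+v^{-1}\sum_{k\ge1}ke^{ku}\Big).
$$
Its first two derivatives are positive. Thus $\log r_v$ has a negative second derivative, and $\dot r^2>r\ddot r$.

Put $R_N=r_v+(1-r_v)/N$. The covariance matrix of the two group averages, computed from $B$, is $v\Sigma$, where
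$$
\Sigma=\begin{pmatrix}R_N(\theta-\alpha)&r\\ r&R_N(\theta+\alpha)\end{pmatrix}.
$$
Take any sequence of values of $\alpha$ for which $\Sigma$ is nonnegative definite. Then $R_N(\theta-|\alpha|)\ge r^2$, so the sequence is eventually in a compact subset of $(-\theta,\theta)$. Every limit point satisfies $r^2\le r_v(\theta-\alpha)r_v(\theta+\alpha)$, and is zero by strict log-concavity. Taylor expansion now gives
$$
\det\Sigma=\frac{2r(1-r)}N-\alpha^2(\dot r^2-r\ddot r)+O(\alpha^4+N^{-2}). \tag{11}
$$
This proves the upper bound in (7) under either requirement.

For the lower bound, let $\alpha=c/\sqrt N$, with $c^2$ below the limit in (7). By (11), the smaller eigenvalue of $N^2\Sigma$ is positive and of order $N$. For large $N$, we can therefore write $vN^2\Sigma-I/4=GG^T$ in Cholesky form, and
$$
G/N\longrightarrow\sqrt{vr}\begin{pmatrix}1&0\\1&0\end{pmatrix}.
$$
Let $\xi$ consist of two independent standardized Bernoulli$(\mu)$ variables. Then $Z=N\mu(1,1)^T+G\xi$ lies in $[2,N-2]^2$ for large $N$, because $r<1$.

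Round its two coordinates independently by the standard triangular dither rule. A value $k+u$, with $k$ an integer and $|u|\le1/2$, becomes $k\pm1$ with probabilities $(1/2\pm u)^2/2$, and becomes $k$ otherwise. This rule is unbiased and has variance $1/4$ for every $u$. The resulting counts have means $N\mu$ and covariance $vN^2\Sigma$. Place these numbers of successes uniformly at random in the two groups. Exchangeability within groups gives the required means and pairwise moments. ∎

## APPENDIX C: PROOF OF THEOREM 3

We show that the mixed derivative of $p_{11}$ is a nonnegative definite kernel. For large $A$, it is close to a rescaling of $k_0(y-y')$, where
$$
k_0(y)=2(4+y^2)^{-3/2}.
$$
Closeness on the real line does not preserve definiteness. We therefore compare the kernels on a complex domain, in a coordinate that makes their singularities coincide.

Write $L=A+L_0$. Real predictors are denoted by $u,u'$, and complex ones by $z,w$, with imaginary parts at most 1 in modulus. Constants $C$ depend only on $L_0$. Limits are taken as $A\to\infty$ and are uniform in the real base points $u$ and $s$ below.

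By (A2), $|e^L|\ge2$ for large $A$. Define
$$
J=\frac{2\cosh(z/2)\cosh(w/2)}{e^{L(z,w)}-1},\qquad\Gamma=\cosh\frac{z-w}2+J,\qquad\Delta=\Gamma^2-1.
$$
For real arguments, (2) and (3) give
$$
\rho=\Gamma-\sqrt\Delta,\qquad p_{11}=\frac{\mu(z)+\mu(w)}2+\sigma(z)\sigma(w)(J-\sqrt\Delta).
$$
With $\tau(z)=-\tfrac12\tanh(z/2)$, the logarithmic derivative of $\sigma$, put
$$
k(z,w)=\frac{\partial_z\partial_wp_{11}}{\sigma(z)\sigma(w)}=\{\partial_z+\tau(z)\}\{\partial_w+\tau(w)\}(J-\sqrt\Delta). \tag{12}
$$

*Step 1: the local scale.* Let
$$
\epsilon(u)=2\cosh(u/2)e^{-L(u,u)/2},\qquad\omega(u)=\tfrac12(1+|u|)^{-\deg L_0}.
$$
We have $|\nabla L(z,w)|\le C/\omega(u)$ when $|z-u|,|w-u|\le1$. By (A2), $\epsilon/\omega\to0$. Hence $|d\epsilon/du|\le C\epsilon/\omega\to0$.

Substitute $z=u+\epsilon\zeta$ and $w=u+\epsilon\zeta'$, with $\epsilon=\epsilon(u)$. Then $J/\epsilon^2\to1/2$, and
$$
F_u(\zeta,\zeta'):=4\Delta/\epsilon^2\longrightarrow F(\zeta,\zeta'):=4+(\zeta-\zeta')^2.
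$$
These are locally uniform limits of holomorphic functions on $\mathbb C^2$, so all derivatives converge too. Wherever $F_u\ne0$, differentiating in (12) gives
$$
\epsilon k=G_uF_u^{-3/2}+H_u, \tag{13}
$$
where $G_u$ and $H_u$ are holomorphic, and $G_u\to2$ and $H_u\to0$ locally uniformly on $\mathbb C^2$.

*Step 2: the domain and its coordinate.* The function $t\mapsto F_u(it,-it)$ is real and converges, with its derivatives, to $4-4t^2$. Thus $\Delta(u+ih,u-ih)=0$ has exactly one solution $h=h(u)$ in $[0,2\epsilon(u)]$. This zero is simple, and $h/\epsilon\to1$. Put
$$
\Omega=\{u+it:|t|<h(u)\},\qquad S=\{y:|\operatorname{Im}y|<1\}.
$$
The boundary of $(\Omega-u)/\epsilon(u)$ converges locally to the two boundary lines of $S$. By the implicit function theorem applied to $F_u(\zeta,\bar\zeta)=0$, all derivatives of the boundary curves converge as well.

Let $\Psi:\Omega\to S$ be the conformal bijection with $\Psi(0)=0$ and $\Psi'(0)>0$. It commutes with conjugation and maps $\mathbb R$ increasingly onto $\mathbb R$. By Carathéodory's theorem, it maps the upper and lower boundary curves onto the corresponding lines. Hence $\operatorname{Im}\Psi(u+\epsilon\zeta)$ is harmonic, is bounded by 1, and has boundary values $\pm1$.

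The interior and boundary Schauder estimates (Gilbarg & Trudinger, 2001, Chapter 6) bound the local $C^2$ norm of such a function in terms of its supremum and the local $C^3$ norm of the boundary. Along any sequence of intercepts tending to infinity, with arbitrary base points, a subsequence therefore converges together with its gradient. The limit is bounded and harmonic on $S$ with boundary values $\pm1$, so it is $\operatorname{Im}\zeta$. Consequently,
$$
\sup_{z\in\bar\Omega}|\epsilon(\operatorname{Re}z)\Psi'(z)-1|\longrightarrow0.
$$

Let $X=\Psi^{-1}$. Then $X'=\{1+o(1)\}\epsilon(\operatorname{Re}X)$, and $\log\epsilon(\operatorname{Re}X)$ has gradient $o(1)$. For real $s$ and $u=X(s)$, it follows that
$$
X_s(y):=\frac{X(s+y)-u}{\epsilon(u)}\longrightarrow y\quad\text{in } C^1\text{ on bounded subsets of }\bar S. \tag{14}
$$
We will estimate the transformed kernel
$$
\tilde k(y,y')=k\{X(y),X(y')\}\sqrt{X'(y)X'(y')},\qquad y,y'\in S.
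$$
Fix a large $M\ge32$. The intercept $A$ is taken large after $M$ has been chosen.

*Step 3: nearby pairs.* Let $Q$ be the convex set of pairs in $\bar S^2$ with real parts in $[-M,M]$. By (14), the function $\tilde F(y,y')=F_u\{X_s(y),X_s(y')\}$ converges to $F$ in $C^1(Q)$. The zero set of $F$ in $Q$ is
$$
Z=\{(y,\bar y)\in Q:|\operatorname{Im}y|=1\}.
$$
By the construction of $\Omega$, the function $\tilde F$ also vanishes on $Z$. Hence $|\tilde F-F|\le o(1)\operatorname{dist}(\cdot,Z)$.

In the factorization $F=(y-y'-2i)(y-y'+2i)$, each factor has modulus at least $\operatorname{dist}(\cdot,Z)$, and one has modulus at least 2. Therefore $\tilde F/F\to1$ uniformly on $Q\setminus Z$.

It follows that $\Delta\{X(y),X(y')\}\ne0$ for $y,y'\in S$ with $|\operatorname{Re}(y-y')|\le M$. On this set $|k_0(y-y')|$ is bounded below. Taking the square root that is positive on real pairs, (13) and (14) give, uniformly on this set,
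$$
\tilde k(y,y')=\{1+o(1)\}k_0(y-y'). \tag{15}
$$

*Step 4: distant pairs.* Let $s=\operatorname{Re}y$ and $s'=\operatorname{Re}y'$, with $|s-s'|>M$. Put
$$
u=X(s),\qquad u'=X(s'),\qquad g=|u-u'|,\qquad g_1=\min(g,1).
$$
By (14) and monotonicity,
$$
g\ge\tfrac12M\max\{\epsilon(u),\epsilon(u')\},\qquad|X(y)-u|\le2\epsilon(u),\qquad|X(y')-u'|\le2\epsilon(u'). \tag{16}
$$
Let $D$ be the bidisc of radius $g_1/4$ about $(u,u')$. The point $(X(y),X(y'))$ lies in the concentric closed bidisc of half that radius. We claim that $\Theta=\sup_D|J|$ satisfies
$$
\Theta\le C\epsilon(u)^2I(g\le1)+Cg_1^3e^{g/2-A}. \tag{17}
$$

If $g\le\omega(u)$, then $|L-L(u,u)|\le C$ on $D$, which gives the first term. If $g>\omega(u)$, use (A2) and $|u|+|u'|\le g+|u+u'|$ to obtain
$$
\Theta\le C\exp(-A+g/2-|u+u'|).
$$
Here $e^{-|u+u'|}\le Cg_1^3$. This is immediate for $g\ge1$. For $g<1$ it follows from $|u+u'|\ge2|u|-1$ and $g>\omega(u)$. Thus (17) holds.

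By (16) and (17),
$$
\vartheta:=\Theta e^{-g/2}g_1^{-2}\le C(M^{-2}+e^{-A}).
$$
Let $\delta=\pm(z-w)/2$, with the sign chosen so that $\operatorname{Re}\delta>0$ on $D$. Since $|\delta-g/2|\le g_1/4$, the modulus of $\sinh\delta$ is within constant factors of $g_1e^{g/2}$. Therefore, when $\vartheta\le1$,
$$
\Delta=\sinh^2\delta+2J\cosh\delta+J^2=\sinh^2\delta\,\{1+O(\vartheta)\}.
$$
For large $M$ and $A$, this has no zero on $D$. Its square root is $\sinh\delta\,\{1+O(\vartheta)\}$, and so
$$
\rho^{-1}=\Gamma+\sqrt\Delta=e^\delta\{1+O(g_1\vartheta)\},\qquad|\rho-e^{-\delta}|\le C\Theta e^{-g}/g_1.
$$

The function $\mu(z)\mu(w)+\sigma(z)\sigma(w)e^{-\delta}$ equals either $\mu(z)$ or $\mu(w)$, so its mixed derivative vanishes. The factors $\sigma$ vary by bounded ratios on $D$. Cauchy's inequality and (17) now yield
$$
|k\{X(y),X(y')\}|\le C\Theta e^{-g}g_1^{-3}\le C\epsilon(u)^2g^{-3}+Ce^{-A-g/2}.
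$$

By symmetry, $\epsilon(u)$ may be replaced here by $\min\{\epsilon(u),\epsilon(u')\}$. Call the resulting symmetric bound $k_1(u,u')$, and set it to zero when $|s-s'|\le M$. By (16) and Schur's test, its operator norm on $L^2(\mathbb R)$ is at most
$$
\sup_u\int k_1(u,u')\,du'\le C(M^{-2}+e^{-A}). \tag{18}
$$
For distant pairs, $|\tilde k(y,y')|$ is at most twice $k_1\{X(s),X(s')\}\sqrt{X'(s)X'(s')}$. By a change of variables, the latter kernel has the same operator norm as $k_1$.

Steps 3 and 4 also show that $\Delta$ has no zero on the simply connected set $\Omega^2$. Thus $\tilde k$ is holomorphic on $S^2$, symmetric, and real on $\mathbb R^2$. The square roots used above agree with this global branch, because the nearby region and the two distant regions in $S^2$ are convex and contain real pairs.

*Step 5: comparison of operators.* Write $y=s+it$. Let
$$
\mathcal H=L^2\{S,(1-t^2)^{-1/2}\,ds\,dt\},
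$$
and let $\mathcal A$ be its closed subspace of holomorphic functions. Let $T$ and $T_0$ be the integral operators on $\mathcal H$ with kernels $\tilde k(y,\bar y')$ and $k_0(y-\bar y')$.

The kernel $|k_0(y-\bar y')|$ defines a bounded operator. To see this, put $a=1-|t|$ and $a'=1-|t'|$. Then
$$
\int_{\mathbb R}|k_0(y-\bar y')|\,ds'\le C(a+a')^{-1/2},\qquad\int_0^1(a+a')^{-1/2}(a')^{-3/4}\,da'\le Ca^{-1/4},
$$
so Schur's test applies with the function $a^{-1/4}$.

For distant pairs, $|k_0(y-\bar y')|\le2|s-s'|^{-3}$. The weight in $t$ has finite mass, so this part of $T_0$ has norm at most $CM^{-2}$. Combining these facts with (15) and (18), we obtain
$$
\|T-T_0\|\le o(1)+C(M^{-2}+e^{-A}). \tag{19}
$$

For $f\in\mathcal A$, the Paley–Wiener theorem for a strip shows that $s\mapsto f(s+it)$ has Fourier transform $e^{-\xi t}\hat f(\xi)$. In terms of modified Bessel functions,
$$
\hat k_0(\xi)=2|\xi|K_1(2|\xi|),\qquad\int_{-1}^1e^{-2\xi t}(1-t^2)^{-1/2}\,dt=\pi I_0(2\xi).
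$$
Hence the norm on $\mathcal A$ is a weighted $L^2$ norm of $\hat f$, and $T_0$ multiplies $\hat f$ by
$$
2\pi|\xi|K_1(2|\xi|)I_0(2\xi).
$$
This function is positive and continuous, with limits $\pi$ at zero and $\pi/2$ at infinity. It is therefore bounded below by some $c_0>0$.

Choose $M$, and then $A$, so large that the right side of (19) is below $c_0$. Then $\langle Tf,f\rangle\ge0$ for $f\in\mathcal A$. The operator $T$ is bounded and self-adjoint. It maps compactly supported functions into $\mathcal A$, so its range lies in $\mathcal A$ and it vanishes on $\mathcal A^\perp$. Thus $T\ge0$ on all of $\mathcal H$.

Applying this to approximate point masses shows that $\tilde k$ is nonnegative definite on $\mathbb R$. The same is then true of $k$ and of $\partial_1\partial_2p_{11}$.

*Step 6: return to the covariance.* Put $f_u(t)=I(t\le u)-\mu(u)$. The bounds $\max(0,\mu+\mu'-1)\le p_{11}\le\min(\mu,\mu')$ determine the limits of $p_{11}$ at infinity. Integration over rectangles therefore gives
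$$
p_{11}(u,u')-\mu(u)\mu(u')=\lim_{R\to\infty}\int_{-R}^R\int_{-R}^Rf_u(t)f_{u'}(t')\,\partial_1\partial_2p_{11}(t,t')\,dt\,dt'.
$$
The right side is a limit of nonnegative definite kernels in $(u,u')$. Hence $\rho$ is nonnegative definite on $\mathbb R$, and Lemma 1 completes the proof. ∎
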